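\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\smin}{\underline{s}}
\newcommand{\smax}{\bar{s}}

\title{\LARGE\bf Two lanes suffice: circular formation control for large,
sparse swarms of constant-speed unicycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how close a swarm of unicycles can stay to a convex closed
path when the robots have constant but different speeds, a bounded turn rate,
and must remain more than a distance $r$ apart. We assume that the path can be
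flown with a turn-rate margin and that the robots start on it, aligned, with
synchronized timers and with an explicit spacing that does not depend on their
number. They may orbit in either direction. We give a law without
communication that avoids all collisions and bounds the path error
independently of the number of robots and of the length of the path. Moreover,
for every $\epsilon>r/2$, if the path length per robot exceeds a large
explicit constant, the error falls below $\epsilon$ in finite time. The value
$r/2$ cannot be reached by any controller once two speeds differ by more than
an explicit amount. Thus, at low enough density, any number of robots needs no
more room than two. The proof combines small oscillations, which round the
speeds to finitely many values, with a timetable in which no three robots ever
meet.
\end{abstract}

\section{Introduction}

Robots that share a closed path and cannot change their speeds must overtake
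each other forever, unless they have enough room to cancel their speed
differences. Fixed-wing aircraft on patrol are the usual example. The width of
the corridor that such a swarm occupies decides where it can be deployed.

Bautista and Garc\'ia de Marina \cite{source} posed this problem for convex
paths. Their controller adds a collision cone barrier function and a rule of
overtaking on the outside to the guiding vector field of \cite{gvf}. Their
Theorem~1 concerns robots that start on the path, aligned in the same
direction and outside each other's collision cones. It asserts safety, an
ultimate bound $\epsilon$ on the path error, and feasibility. However, it
relies on an assumption about the closed-loop trajectories during every
overtaking, it gives no value for $\epsilon$, and it treats the input bound
through tuning guidelines.

Other work on nonidentical constant speeds stabilizes circular motions
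\cite{seyboth,sun}, or locks the phases on circles and ellipses by deforming
the tracked path \cite{vela}. On concentric circles, phase locking makes the
radii proportional to the speeds, so the corridor grows with the path. Recent
collision avoidance schemes for closed paths use curvature-aware vector fields
\cite{xiao}, or barrier functions with the acceleration as an input
\cite{singh}. A shared evading maneuver makes many barrier constraints
compatible \cite{squires}, but it certifies safety rather than proximity to a
path. Giving each of $N$ robots its own lane needs a width of about $Nr$. We
know of no earlier error bound for this problem that is independent of both
$N$ and the size of the path.

In this paper, we prove such a bound and find the best ultimate error for
sparse swarms. Let the curvature of the path be at most $1/R$, with
$r\le R/4$, and let the robots have some turn rate to spare. They start on the
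path, aligned, with synchronized timers and with a spacing of order
$r+\sqrt{rR}$. Theorem~\ref{thm} shows the following.
\begin{itemize}
\item For any $N$, the swarm can orbit safely within distance $O(R)$ of the
path. The constant depends only on the speed ratio and the turn-rate margin.
\item For any $\epsilon>r/2$ there is a length $D$, independent of $N$ and of
the path length $L$, such that the swarm can safely enter and remain in the
tube of half-width $\epsilon$ whenever $L\ge ND$.
\end{itemize}
In both cases the turn-rate bound holds at all times, nothing is assumed about
the closed-loop trajectories, and no messages are sent. Opposite directions of
travel, which \cite{source} explores by simulation, are included. Two robots
with sufficiently different speeds already rule out $\epsilon=r/2$. Our
constants are very large: the theorem settles what is achievable, and it does
not provide a tuned controller.

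We replace the controller of \cite{source}, but we keep its rule that the
faster robot passes on the outside. Oscillating around a path to lower the
mean speed is also a known idea \cite{xu}, and so are periodic moving slots
\cite{rhythm}. The obstacle to a narrow corridor is that many robots can reach
one place at one time. We remove it by giving the slots quadratic phases
modulo a prime, which adapts Erd\H{o}s's construction of points with no three
on a line \cite{roth}.

Section~\ref{sec:pre} sets up the model and the problem.
Section~\ref{sec:method} builds the control law and proves the theorem.
Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:con}
concludes.

\section{Preliminaries and problem formulation}\label{sec:pre}

\subsection{Notation and robot model}

Robot $i\in\{1,\dots,N\}$ obeys
\begin{equation}
\dot p_i=v_i=s_i\begin{bmatrix}\cos\theta_i\\ \sin\theta_i\end{bmatrix},
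\qquad \dot\theta_i=\omega_i,\qquad |\omega_i|\le\bar\omega,
\end{equation}
with constant speed $s_i\in[\smin,\smax]$ and $\smin>0$. We write
$p_{ij}=p_j-p_i$, $v_{ij}=v_j-v_i$ and $x_+=\max\{x,0\}$. Two robots
\emph{collide} if $\|p_{ij}\|\le r$. The \emph{signed speed} $w_i$ is $s_i$
for a robot that orbits counterclockwise and $-s_i$ otherwise.

\begin{assump}\label{a:path}
The path $\mathcal P$ is a closed convex $C^2$ curve of length $L$ and
curvature $0\le\kappa\le1/R$. Moreover, $r\le R/4$ and, for some
$\mu\in(0,1]$,
\[
\bar\omega\ge\frac{\smax}{R-r}+\mu\frac{\smax}{R}.
\]
\end{assump}

The first term lets a robot follow the path from a distance $r$ inside it, and
$\mu$ measures the margin. In the constructions and proofs we choose units with
$R=\smax=1$, and we write $s_0=\smin/\smax$.

\subsection{Path coordinates}

Let $\gamma(\sigma)$ parametrize $\mathcal P$ counterclockwise by arc length.
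Let $\tau$ be its unit tangent, $n$ its outward normal, and $\vartheta$ its
tangent angle. Thus $\vartheta'=\kappa$ and
$\vartheta(\sigma+L)=\vartheta(\sigma)+2\pi$. By Blaschke's theorem
\cite{blaschke}, a disc of radius $R$ rolls freely inside $\mathcal P$. Hence
$p=\gamma(\sigma)+e\,n(\sigma)$ defines $C^1$ coordinates on $\{e>-1\}$, where
$e$ is the signed distance to $\mathcal P$. We take $e$ as the path error, and
we lift $\sigma$ to $\mathbb R$ along trajectories. With $u=v^T\tau$, we have
$u^2+\dot e^2=s^2$ and
\begin{equation}\label{eq:frenet}
\dot\sigma=\frac{u}{1+\kappa e},\qquad \ddot e=u(\kappa\dot\sigma-\omega).
\end{equation}
For $c\ge0$, the curve $\{e=c\}$ has the arc-length coordinate
$X_c=\sigma+c\,\vartheta(\sigma)$ and the length $L_c=L+2\pi c$.

\begin{lemma}\label{l:geo}
Let $c\ge0$, and let two colliding robots both have $e\ge c-r$. Then their
values of $e$ differ by at most $r$, and their values of $X_c$ differ by at
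most $2r$ modulo $L_c$.
\end{lemma}
\begin{proof}
The function $e$ is $1$-Lipschitz, so $e\ge c-2r$ on the segment between the
robots. On this segment,
$\|\nabla X_c\|=(1+\kappa c)/(1+\kappa e)\le1/(1-2r)\le2$.
\end{proof}

Put $\alpha=\mu s_0^2/2$. We call a $C^1$, piecewise $C^2$ function $e^*(t)$
\emph{admissible} if $e^*\ge-r$, $|\dot e^*|\le s_0/2$ and
$|\ddot e^*|\le\alpha$.

\begin{lemma}\label{l:fly}
Let $e^*$ be admissible, and let a robot start with $e=e^*$ and
$\dot e=\dot e^*$. The input
\begin{equation}\label{eq:law}
\omega=\frac{\kappa u}{1+\kappa e}-\frac{\ddot e^*}{u}
\end{equation}
gives $e\equiv e^*$, keeps the sign of $u$, and satisfies
$|\omega|\le\bar\omega$. On bounded time intervals, $\sigma(t)$ is unique and
depends continuously on $e^*$ in the $C^1$ norm.
\end{lemma}
\begin{proof}
By \eqref{eq:frenet}, $\ddot e=\ddot e^*$. Hence $|u|\ge s_0/2$ and
$|\omega|\le1/(1-r)+\mu$. The variable $Y=\sigma+e\,\vartheta(\sigma)$ is
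bi-Lipschitz in $\sigma$ and satisfies
$\dot Y=u+\dot e\,\vartheta(\sigma)$. This is a Lipschitz differential
equation for $Y$, which gives the last claim.
\end{proof}

It is therefore enough to design the profiles $e_i(t)$. In the notation of
\cite{source}, the safety supplement is \eqref{eq:law} minus the nominal input.

\subsection{Problem formulation}

We first show that an unspecified error bound can be obtained without any
feedback. The next result covers the initial conditions of \cite{source} on
strictly convex paths, with no assumption on the overtakings. It uses a shared
maneuver, in the spirit of \cite{squires}.

\begin{prop}\label{p:free}
Let $\mathcal P$ be strictly convex. Let the robots start on it, aligned in the
same direction and outside each other's collision cones, i.e.,
\begin{equation}\label{eq:cone}
\|p_{ij}(0)+t\,v_{ij}(0)\|>r\quad\text{for all }t\ge0,\ i\ne j.
\end{equation}
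For every $\bar\omega>0$ there is a signal $\omega(t)$, with
$|\omega|\le\bar\omega$, that keeps the swarm bounded and free of collisions
when all robots apply it. The signal depends only on $\mathcal P$, $r$,
$\smin$ and $\bar\omega$.
\end{prop}
\begin{proof}
Points of $\mathcal P$ at distance at least $r$ have different tangents. By
compactness, $\|v_{ij}(0)\|\ge v_*$ for some $v_*(\mathcal P,r,\smin)>0$. In
complex notation, a common input gives $p_i(t)=p_i(0)+v_i(0)z(t)$, where $z$ is
the unit-speed curve with $z(0)=0$, $\dot z(0)=1$ and curvature $\omega$.

Take $\omega=0$ until the time $Z=(\operatorname{diam}\mathcal P+2r)/v_*$. This
part is safe by \eqref{eq:cone}. Next take $\omega=\bar\omega$ until $z$
reaches the point of its turning circle farthest from $0$. From then on take
$\omega=1/|z|\le\bar\omega$, so that $z$ circles the origin. The curve $z$ is
bounded, and $|z|\ge Z$ after time $Z$. Hence $\|p_{ij}\|\ge2r$ after time $Z$.
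\end{proof}

The real question is thus the size of the error. We study it for the following
initial states. Let $d_{ij}\in(0,L)$ be the initial length of the
counterclockwise arc from robot $i$ to robot $j$.

\begin{assump}\label{a:init}
At $t=0$ every robot is on $\mathcal P$ with $v_i=w_i\tau$, and for all
$i\ne j$,
\begin{equation}\label{eq:spacing}
d_{ij}\ge\frac{\smax}{\smin}\left(100\,r+
15\sqrt{\frac{rR\,(w_i-w_j)_+}{\mu\,\smax}}\,\right).
\end{equation}
\end{assump}

\begin{remark}\label{r:cone}
For robots that orbit in the same direction, \eqref{eq:spacing} follows from
\eqref{eq:cone} with the larger radius $r'=3600\,r/(\mu s_0^2)$, provided that
$r'\le R$. Indeed, take the direction counterclockwise and put $d=d_{ij}$ and
$\Delta=s_i-s_j$. Clearly $d>r'$. Suppose that $d^2\le r'\Delta/4$. The two
headings make angles with the chord whose sum is at most $d$. The closing speed
along the chord is then at least $\Delta-d^2/2\ge7\Delta/8$, and the transverse
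relative speed is at most $d$. The miss distance is at most
$8d^2/(7\Delta)<r'$, a contradiction. Hence
$d\ge r'/2+\sqrt{r'\Delta_+}/4$, which implies \eqref{eq:spacing}.
\end{remark}

\begin{problem}\label{prob}
Given $\epsilon>0$, find inputs such that:
\begin{enumerate}
\item (Safety) $\|p_{ij}(t)\|>r$ for all $t\ge0$ and $i\ne j$.
\item (Path following) $|e_i(t)|<\epsilon$ for all $i$ after a finite time, and
every robot keeps orbiting in its initial direction.
\item (Feasibility) $|\omega_i|\le\bar\omega$, and robot $i$ uses only the
path with a marked origin, the design constants, its own state and speed, a
timer started at $t=0$, and the positions of the robots within a radius that
does not depend on $N$ or $L$.
\end{enumerate}
\end{problem}

\section{Collision avoidance methodology}\label{sec:method}

The law has three stages. First, the robots fan out to lanes ordered by signed
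speed. Second, they spread along their lanes. Third, they take slots in a
timetable and the lanes are merged. Assumptions \ref{a:path} and \ref{a:init}
hold throughout this section.

Fix $\epsilon\in(r/2,r]$ and define
\begin{equation}\label{eq:const}
\begin{gathered}
A=\frac{\epsilon-r/2}{3},\qquad h=\frac r2+A,\qquad
\eta=\frac{A\alpha}{256},\\
T=2\pi\sqrt{A/\alpha},\qquad W=8r/\eta .
\end{gathered}
\end{equation}
Since $A\le r/6\le1/24$ and $\alpha\le s_0^2/2$, we have
\begin{equation}\label{eq:small}
\begin{gathered}
\sqrt\eta\le s_0/100,\qquad 6\eta\le\alpha,\qquad 12\eta T\le r,\\
W\ge\max\{12T,1/\alpha\},\qquad h\le r.
\end{gathered}
\end{equation}

\begin{defn}[Classes and lanes]
The \emph{class velocity} of robot $i$ is
$\bar w_i=\sgn(w_i)\,\eta\lfloor s_i/\eta-4\rfloor$, and its \emph{class} is
the integer $\bar w_i/\eta$. Its \emph{lane} is $\{e=q_iW\}$, where
$q_i=(3+\bar w_i)/4$.
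\end{defn}

Thus $4\eta\le s_i-|\bar w_i|<5\eta$ and $1/2\le q_i\le1-\eta$. Consecutive
lanes are $2r$ apart, and $q_iW+A<W$. By treating equal and opposite signs
separately, we also get, for $\Delta=w_i-w_j$,
\begin{equation}\label{eq:round}
\begin{gathered}
|\bar w_i-\bar w_j|\le|\Delta|+\eta,\\
\bar w_i-\bar w_j\ge\Delta/2\quad\text{if }\Delta>2\eta .
\end{gathered}
\end{equation}

\subsection{Reaching the lanes}

Let $F$ start at rest at $0$, accelerate at the rate $\alpha$ up to
$\dot F=s_0/2$, cruise, and brake at the rate $\alpha$ so as to stop at $W$.
This is possible because $W\ge1/\alpha$. It takes the time
$T_1=2W/s_0+s_0/(2\alpha)$, so $\eta T_1\le17r/s_0$. Each level $y\le W/2$ is
reached no later than $\sqrt{2y/\alpha}+2y/s_0$.

\emph{Stage 1.} On $[0,T_1]$, robot $i$ flies the admissible profile
$e_i=q_iF$.

\begin{lemma}\label{l:fan}
There is no collision in Stage 1. At time $T_1$, robots of the same class are
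at least $15r$ apart along their lane.
\end{lemma}
\begin{proof}
Fix $i\ne j$, put $\Delta=w_i-w_j$, and choose lifts with
$\sigma_j(0)-\sigma_i(0)=d_{ij}$. Write $\vartheta_i=\vartheta(\sigma_i)$ and
$\kappa_i=\kappa(\sigma_i)$. Consider the gap
\[
G_{ij}=\sigma_j-\sigma_i+e_i(\vartheta_j-\vartheta_i).
\]
By \eqref{eq:frenet},
\[
\dot G_{ij}=u_j-u_i+(e_i-e_j)\kappa_j\dot\sigma_j
+\dot e_i(\vartheta_j-\vartheta_i).
\]
While $G_{ij}>0$ we have $\sigma_j>\sigma_i$, so the last term is nonnegative.
Since $e_j|\kappa_j\dot\sigma_j|\le1$, the middle term has modulus at most
$|q_i-q_j|/q_j\le|\bar w_i-\bar w_j|/2$.

Next, $u_i=U(w_i,\dot e_i)$, where $U(w,x)=\sgn(w)\sqrt{w^2-x^2}$. For
$|x|\le s_0/2$ and $|w|\ge s_0$, we have $|\partial_xU|\le1$. In the same range,
every difference quotient of $U$ in $w$ lies in
$[\sqrt3/2,2/\sqrt3]\subset[3/4,5/4]$, whether or not the two signs agree.
Also, $|\dot e_i-\dot e_j|\le|\bar w_i-\bar w_j|/8$. With \eqref{eq:round} we
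obtain, for some $\lambda\in[3/4,5/4]$,
\begin{equation}\label{eq:gap}
\dot G_{ij}\ge-\lambda\Delta-\tfrac58(|\Delta|+\eta)\ge-2\Delta_+-\eta .
\end{equation}

The distance $|e_i-e_j|$ is nondecreasing. Let $[0,t_{ij}]$ be the part of
$[0,T_1]$ on which it is at most $r$. No collision of this pair can occur in the
rest of Stage 1. If $\Delta\le2\eta$, then \eqref{eq:gap} bounds the loss of
gap by $5\eta T_1\le85r/s_0$. If $\Delta>2\eta$, then $q_i-q_j\ge\Delta/8$, so
$F(t_{ij})\le8r/\Delta<W/2$. The loss up to $t_{ij}$ is then at most
\[
\frac52\Delta\left(4\sqrt{\frac{r}{\alpha\Delta}}+\frac{16r}{s_0\Delta}\right)
\le\frac1{s_0}\left(15\sqrt{\frac{r\Delta}{\mu}}+40r\right).
\]
In both cases, \eqref{eq:spacing} shows that $G_{ij}$ cannot reach zero and
that $G_{ij}\ge15r$ on $[0,t_{ij}]$. The same holds for $G_{ji}$.

On this interval, $\sigma_i$ and $\sigma_j$ cut the curve $\{e=e_i\}$ into two
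arcs. Their lengths are $G_{ij}\ge15r$ and
\[
G_{ji}+(e_i-e_j)(2\pi+\vartheta_i-\vartheta_j)\ge15r-2\pi r>2r.
\]
Lemma~\ref{l:geo} with $c=e_i$ excludes a collision. For robots of the same
class $t_{ij}=T_1$, which gives the last claim.
\end{proof}

\subsection{Regulating the progress without braking}

After $T_1$, time is divided into \emph{beats} of length $T$. Each robot flies
\begin{equation}\label{eq:weave}
e(t)=c(t)+a\sin^2\!\big(\pi(t-T_1)/T\big),
\end{equation}
and it chooses the amplitude $a\in[0,A]$ at the start of each beat. The
\emph{center} $c$ will always be $C^1$ and piecewise $C^2$, with
\begin{equation}\label{eq:center}
-r\le c<W-A,\qquad|\dot c|\le\eta,\qquad|\ddot c|\le\alpha/2 .
\end{equation}
For $a=A$, the first two derivatives of the oscillating term have amplitudes
$8\sqrt\eta$ and $\alpha/2$. Hence \eqref{eq:weave} is admissible by
\eqref{eq:small}, and $|e|<W$.

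We have $\dot e^2/2\le s-|u|\le\dot e^2/s_0$. For $a=A$, the root mean square
of $\dot e$ over a beat is at least $8\sqrt{\eta/2}-\eta\ge4\sqrt\eta$.
Therefore, over one beat,
\begin{equation}\label{eq:lag}
\frac1T\int(s-|u|)\,dt\ \begin{cases}\le\eta&\text{if }a=0,\\
\ge8\eta&\text{if }a=A.\end{cases}
\end{equation}
This gives exact control on a fixed lane and approximate control on a moving
one.

\begin{lemma}\label{l:exact}
Let $c\ge0$ be constant on a beat $[t_0,t_0+T]$, and let $|z|\le\eta T$. Some
$a\in[0,A]$ makes $X_c$ change by exactly $\bar wT+z$. With this amplitude,
$|X_c(t)-X_c(t_0)-\bar w(t-t_0)|\le r/2$ during the beat.
\end{lemma}
\begin{proof}
Since $e\ge c$, we have
$|\dot X_c|=|u|(1+\kappa c)/(1+\kappa e)\le|u|\le s$. The advance in the
direction of travel is $sT$ for $a=0$. It is at most $(s-8\eta)T$ for $a=A$,
and it is continuous in $a$ by Lemma~\ref{l:fly}. The required advance lies in
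$[(s-6\eta)T,(s-3\eta)T]$, so it is attained; the robot takes the least such
$a$. The lag behind motion at speed $s$ is nondecreasing and ends at most at
$6\eta T$. The lag of motion at speed $|\bar w|$ lies in $[0,5\eta T]$. The two
lags differ by at most $6\eta T\le r/2$.
\end{proof}

\begin{lemma}\label{l:track}
Let $L\ge9W/\eta$, and let \eqref{eq:center} hold. Let $\xi$ be a Lipschitz
reference with $|\dot\xi-\bar w|\le\eta$ that equals $\sigma$ at the start of
some beat. From then on, choose $a=A$ if $\sgn(w)(\sigma-\xi)>0$ at the start
of the beat, and $a=0$ otherwise. Then $|\sigma-\xi|\le7W$ at all later times.
\end{lemma}
\begin{proof}
Take $w>0$, the other case being symmetric, and put $x=\sigma-\xi$. We have
$\dot\sigma=u-e\kappa\dot\sigma$ and $0<\dot\sigma\le4/3$. The tangent turns by
$2\pi$ per lap. Hence, on an interval of length $t$,
\[
\left|\int e\kappa\dot\sigma\right|\le2\pi W\Big(1+\frac{4t}{3L}\Big)
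\le6.5W+\eta t .
\]
Also $3\eta\le s-\dot\xi\le6\eta$. By \eqref{eq:lag}, over any run of
consecutive beats with $a=A$ and total length $t$, the error $x$ increases by at
most $(-8+6+1)\eta t+6.5W\le6.5W$. Over a run with $a=0$, it decreases by at
most $(1-3+1)\eta t+6.5W\le6.5W$.

Since $|\dot x|\le3$, every maximal run starts with $|x|\le3T$. The sign of $x$
at the start of a beat determines the type of the run, so $|x|\le3T+6.5W$ at the
start of every beat. At all times, $|x|\le6T+6.5W\le7W$.
\end{proof}

The \emph{lane law} consists of Stage 1 followed by \eqref{eq:weave} with
$c_i=q_iW$, where the amplitudes are given by Lemma~\ref{l:exact} with $z=0$.
It uses no measurement of the other robots.

\subsection{Spreading along the lanes}

By Bertrand's postulate, there is a prime $Q$ with $2/\eta<Q\le4/\eta$. Put
\[
B=16W,\qquad\ell_0=4Q^2B,\qquad D=2^{16}r/\eta^3\ge8\ell_0 .
\]
The rest of the construction assumes $L\ge ND$. Let
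$\ell=L/\lfloor L/\ell_0\rfloor\in[\ell_0,2\ell_0)$ and $H=4\ell$. Then $L/\ell$
is an integer, $H\le D$, $L\ge NH$ and $L\ge9W/\eta$.

Number the robots of one lane counterclockwise. At the start of a beat, let
$g_i$ be the distance along the lane from robot $i$ to robot $i+1$, with cyclic
indices. The gaps add up to the length of the lane. Put $f_i=\min\{g_i,H\}$ and
$\beta=\eta T/H\le1/4$.

\emph{Stage 2.} Until
$T_2=T_1+T\big(1+\lfloor L^2/(\eta T\ell)\rfloor\big)$, robot $i$ keeps
$c_i=q_iW$ and applies Lemma~\ref{l:exact} with $z_i=\beta(f_i-f_{i-1})$.

Note that $|z_i|\le\eta T$. At the start of a beat every robot is exactly on its
lane. Hence $z_i$ can be computed from the positions of the robots within
distance $H$.

\begin{lemma}\label{l:spread}
There is no collision in Stage 2, nor under the lane law, which does not need
$L\ge ND$. At time $T_2$, robots of the same class are at least $\ell$ apart in
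$\sigma$ modulo $L$.
\end{lemma}
\begin{proof}
Robots of different classes have $|e_i-e_j|\ge2r-A>r$. Within a class, the gaps
at the starts of the beats are constant under the lane law. In Stage 2 they
evolve by
\[
g_i^+=g_i+\beta(f_{i+1}-2f_i+f_{i-1}).
\]
This map is nondecreasing in each gap and fixes constant vectors, so the least
gap never decreases. By Lemmas \ref{l:fan} and \ref{l:exact}, all gaps are at
least $14r$ during the beats. Lemma~\ref{l:geo} then excludes collisions.

Let $V=\sum_i\int_0^{g_i}\min\{g,H\}\,dg$ and $J=\sum_i(f_{i+1}-f_i)^2$. The
lane has length at most $L+2\pi W\le2L$, so $0\le V\le2HL$. The integrand is
$1$-Lipschitz, and $\sum_i(f_{i+1}-2f_i+f_{i-1})^2\le4J$. Summation by parts
gives
\[
V^+-V\le-\beta J+2\beta^2J\le-\beta J/2 .
\]
Since $L\ge NH$, some $f_i$ equals $H$. If some gap is below $H/2$, then
$\sum_i|f_{i+1}-f_i|\ge H$, and so $J\ge H^2/N\ge H^3/L$. This can happen in at
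most $4L^2/(\beta H^2)=L^2/(\eta T\ell)$ beats. Hence all gaps are at least
$H/2=2\ell$ at time $T_2$. The gaps in $\sigma$ are then at least
$2\ell-2\pi W\ge\ell$.
\end{proof}

\subsection{The timetable and the overtaking rule}

\begin{defn}[Slots]
For each integer $k$ with $|k|\le1/\eta$, the \emph{slots of class $k$} are the
moving points
\[
k\eta t+\ell\Big(\frac{k^2}{Q}+m\Big),\qquad m\in\mathbb Z,
\]
of the $\sigma$-axis. This family is $L$-periodic.
\end{defn}

\begin{lemma}\label{l:three}
At every time, each slot has at most one other slot within distance $2B$.
\end{lemma}
\begin{proof}
Suppose that $x'$ and $x''$ are both within $2B$ of the slot $x$. Since
$4B<\ell$, the classes $k,k',k''$ of these slots are distinct. Their
differences have modulus less than $Q$. The time cancels in
\[
\Gamma=(k''-k)(x'-x)-(k'-k)(x''-x),
\]
and we find
\[
\Gamma\in\frac{\ell}{Q}(k'-k)(k''-k)(k'-k'')+\ell\,\mathbb Z .
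\]
The prime $Q$ divides none of the three factors, so $|\Gamma|\ge\ell/Q$. On the
other hand, $|\Gamma|<4QB\le\ell/Q$, a contradiction.
\end{proof}

At time $T_2$, robot $i$ takes the largest slot $S_i$ of its class with
$S_i(T_2)\le\sigma_i(T_2)$. By Lemma~\ref{l:spread}, different robots take
different slots modulo $L$. Its reference is
\[
\xi_i(t)=S_i(t)+\big(\sigma_i(T_2)-S_i(T_2)\big)
\Big(1-\frac{\eta(t-T_2)}{\ell}\Big)_+ .
\]
Then $|\dot\xi_i-\bar w_i|\le\eta$, and $\xi_i=S_i$ from $T_3=T_2+\ell/\eta$ on.

Let $\Phi(x)$ equal $1$ for $|x|\le B$, equal
$\cos^2\big(\pi(|x|-B)/(2B)\big)$ for $B\le|x|\le2B$, and vanish elsewhere.

\begin{defn}[Overtaking]
The \emph{side} of robot $i$ is
\[
o_i(t)=\sum_S\sgn(\bar w_i-\dot S)\,\Phi\big(S_i(t)-S(t)\big),
\]
where $S$ runs over all slots of the other classes, occupied or not.
\end{defn}

By Lemma~\ref{l:three}, at most one term of the sum is nonzero. A robot is
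therefore never asked to pass on both sides at once. Relative slot speeds are at
most $2$, so
\begin{equation}\label{eq:side}
|o_i|\le1,\qquad|\dot o_i|\le\pi/B,\qquad|\ddot o_i|\le2\pi^2/B^2 .
\end{equation}
Let $T_4=T_3+8W/\eta$. Let $\chi$ be $0$ before $T_3$, be
$\sin^2\big(\pi\eta(t-T_3)/(16W)\big)$ on $[T_3,T_4]$, and be $1$ afterwards.

\emph{Stage 3.} For $t\ge T_2$, robot $i$ flies \eqref{eq:weave} with
\begin{equation}\label{eq:merge}
c_i=(1-\chi)\,q_iW+\chi\,h\,o_i ,
\end{equation}
and it tracks $\xi_i$ by the rule of Lemma~\ref{l:track}.

We call Stages 1--3 the \emph{merging law}. We can now state the main result,
in the original units.

\begin{theorem}[Circular formation control in the narrowest tube]\label{thm}
Let Assumptions \ref{a:path} and \ref{a:init} hold, let $\epsilon\in(r/2,r]$,
and put
\[
\eta=\frac{\mu\,\smin^2(\epsilon-r/2)}{1536\,\smax^2R},\qquad
W=\frac{8r}{\eta},\qquad D=\frac{2^{16}r}{\eta^3}.
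\]
\begin{enumerate}
\item[(a)] For every $N$, the lane law gives
\begin{equation}\label{eq:claims}
\|p_{ij}\|>r,\qquad|\omega_i|\le\bar\omega,\qquad|e_i|<W
\end{equation}
for all $t\ge0$ and $i\neq j$. Each robot keeps its direction and orbits along
its lane with mean speed greater than $s_i-5\eta\smax$. For $\epsilon=r$, the
bound is $W=24576\,(\smax/\smin)^2R/\mu$.
\item[(b)] If $L\ge ND$, the merging law satisfies \eqref{eq:claims} for all
$t\ge0$ and solves Problem~\ref{prob} with sensing radius $D$. In particular,
$|e_i(t)|<\epsilon$ for all $t\ge T_4$. Each robot advances along $\mathcal P$
with mean speed greater than $s_i-5\eta\smax$, and
\[
\limsup_{t\to\infty}\frac1t\int_0^t|e_i|<\epsilon-\frac r2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemmas \ref{l:fly}, \ref{l:fan}, \ref{l:exact} and
\ref{l:spread}. These lemmas also cover Stages 1 and 2 of part (b). We check the
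three requirements of Problem~\ref{prob} in Stage 3.

\emph{Feasibility.} The center \eqref{eq:merge} lies between $-h$ and $q_iW$. We
have $|\dot\chi|\le\pi\eta/(16W)$ and $|\ddot\chi|\le\pi^2\eta^2/(128W^2)$.
Using \eqref{eq:side} and $r/W=\eta/8$, we get
\begin{align*}
|\dot c_i|&\le2W|\dot\chi|+r|\dot o_i|
\le\frac{\pi\eta}{8}+\frac{\pi\eta}{128}<\eta,\\
|\ddot c_i|&\le2W|\ddot\chi|+2r|\dot\chi||\dot o_i|+r|\ddot o_i|
\le3\eta\le\frac\alpha2 .
\end{align*}
Thus \eqref{eq:center} holds. Lemma~\ref{l:fly} gives
$|\omega_i|\le\bar\omega$, and Lemma~\ref{l:track} gives
$|\sigma_i-\xi_i|\le7W$. The other robots are sensed only in Stage 2, and only
within distance $H\le D$. No robot needs to know $N$.

\emph{Safety.} Consider first two consecutive robots of the same class. The gap
between their references is a convex combination of their gap at $T_2$ and the
gap between their slots, so it is at least $\ell$. Their gap in $\sigma$ is
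therefore at least $\ell-14W>2r$. Hence, by Lemma~\ref{l:geo} with $c=0$, no two
robots of the same class collide.

Now let $\bar w_i>\bar w_j$. Up to $T_3$ we have $e_i-e_j\ge2r-A>r$. Suppose
that the two robots collide at a later time. By Lemma~\ref{l:geo}, their slots
are within $14W+2r\le B$ of each other modulo $L$. By Lemma~\ref{l:three},
$o_i=1$ and $o_j=-1$. Consequently,
\[
e_i-e_j\ge(1-\chi)\,2r+2\chi h-A\ge2h-A=r+A>r,
\]
which contradicts the collision.

\emph{Path following.} For $t\ge T_4$,
\[
|e_i|\le h|o_i|+A\le r/2+2A<\epsilon .
\]
The sign of $u_i$ never changes. Since $\sigma_i-S_i$ is bounded,
$\sigma_i(t)/t\to\bar w_i$. Finally, the slots of any other class move uniformly
relative to $S_i$, so one of them is within $2B$ of $S_i$ for a fraction
$4B/\ell\le Q^{-2}$ of the time. There are fewer than $Q$ other classes. The
mean of $|e_i|$ is thus asymptotically at most
$A+r/Q\le2A<\epsilon-r/2$.
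\end{proof}

\section{Lower bounds}\label{sec:lower}

The following limits apply to all inputs with $|\omega_i|\le\bar\omega$,
including centralized ones.

\begin{prop}\label{p:lower}
Let Assumption~\ref{a:path} hold.
\begin{enumerate}
\item[(i)] Suppose that $s_1>4\bar\omega r$ and
\begin{equation}\label{eq:diff}
(2R-r)\sqrt{s_1^2-4s_1\bar\omega r}>(2R+r)\,s_2 .
\end{equation}
Then no collision-free motion has $|e_1|,|e_2|<r/2$ at all large times.
\item[(ii)] Let two robots start aligned on a straight part of $\mathcal P$, at
distance $d$ and with closing speed $\Delta>0$. They must collide if
$d\le\Delta\sqrt{r/(\smax\bar\omega)}$.
\item[(iii)] Let $\smin=\smax/2$, $\mu=1$, $\bar\omega=3\smax/R$ and
$r\le10^{-6}R$. There are a path and an initial state that satisfy the
hypotheses of Theorem~\ref{thm}(b), from which every collision-free motion has
$|e_i(t)|>10^{-3}\sqrt{rR}$ for some $i$ and $t$.
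\end{enumerate}
\end{prop}
\begin{proof}
Suppose that a robot has $|e|\le\delta\le1/2$ from some time on. By
\eqref{eq:frenet}, $|\ddot e|\le s(\bar\omega+1/(1-\delta))$. The robot must be
able to stop its lateral motion within a distance $2\delta$. Hence, from that
time on,
\begin{equation}\label{eq:stop}
\dot e^2\le4\delta s\big(\bar\omega+1/(1-\delta)\big).
\end{equation}

(i) Suppose that both errors are eventually below $r/2$. Since
$\bar\omega\ge1/(1-r)$, \eqref{eq:stop} gives
$u_1^2\ge s_1^2-4s_1\bar\omega r>0$. So $u_1$ has a constant sign, and
$|\dot\sigma_1|\ge|u_1|/(1+r/2)$. Meanwhile $|\dot\sigma_2|\le s_2/(1-r/2)$. By
\eqref{eq:diff}, $|\sigma_1-\sigma_2|\to\infty$. At arbitrarily late times the
two robots have the same $\sigma$ modulo $L$, and their distance is then
$|e_1-e_2|<r$.

(ii) By time $t$, each robot deviates from uniform straight motion by at most
$\smax\bar\omega t^2/2$. The two straight motions meet at $t=d/\Delta$. At that
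time the distance is at most $\smax\bar\omega d^2/\Delta^2\le r$.

(iii) Take $N=\lceil1/r\rceil$, $d=300r$, and a path with a straight part so
long that $L\ge ND$ and that no robot can leave it by the time $t_*=2Nd$. For
$j=0,\dots,N-1$, place a robot at $\sigma=-jd$ with $w_j=1/2+j/(2N)$. Condition
\eqref{eq:spacing} holds because $300rk\ge200r+30\sqrt{rk/(2N)}$ for all
$k\ge1$. If all robots flew straight, they would all be at $\sigma=Nd$ at time
$t_*$.

Suppose that all errors stay at most $\delta=10^{-3}\sqrt r$, and note that
$r\le\delta\le10^{-6}$. By \eqref{eq:stop}, $\dot e^2\le24\delta$. Hence $u>0$
and $s-u\le48\delta$. At time $t_*$, all robots lie in a rectangle with sides
$96Nd\delta$ and $2\delta$. The discs of radius $r/2$ around them are disjoint,
so
\[
\frac{\pi r^2}{4}\le\Big(96d\delta+\frac rN\Big)(2\delta+r)
\le86400\,r\delta^2+3\delta r^2<\frac{r^2}{10},
\]
which is false.
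\end{proof}

For fixed $R$ and $\bar\omega$, condition \eqref{eq:diff} holds for any
$s_1>s_2$ once $r$ is small enough. For a swarm that contains such a pair and
satisfies Assumptions \ref{a:path} and \ref{a:init}, Problem~\ref{prob} has no
solution with $\epsilon\le r/2$, and it has one for each $\epsilon\in(r/2,r]$
with $L\ge ND$.

Part (ii) shows that the order $\sqrt{rR}$ in \eqref{eq:spacing} is necessary
when $\Delta$ is of order $\smax$ and $\bar\omega$ is of order $\smax/R$. Part
(iii) shows that a wide transient cannot be avoided: in Theorem~\ref{thm}(b),
$W$ cannot be replaced by a multiple of $r$ that is independent of $R/r$.

\section{Conclusion}\label{sec:con}

For constant-speed unicycles that start aligned and well spaced on a convex
path that they can fly with a turn-rate margin, we have bounded the path error
independently of the size of the swarm, with safety and input bounds at all
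times. At low enough density the ultimate error can be any number above $r/2$,
and this is the best possible when two speeds satisfy \eqref{eq:diff}.

The analysis assumes exact states, no disturbances and synchronized timers. We
do not claim that $D$ is optimal; for fixed $\epsilon/r$, speed ratio and
margin, it is of order $R^3/r^2$. In the same regime, the best transient width
is only located between the orders $\sqrt{rR}$ and $R$. It remains open whether
the threshold $r/2$ can be approached without a common time.

\end{document}
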